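# On the Cost of Local Rotation Invariance: A Quarter of a Derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** A locally invariant convolutional layer replaces every image patch by a descriptor of its rotation orbit, and so forgets one angle at each location. We ask how stably the image can be recovered from what remains. We prove that the distance between the orbit fields of two images controls their difference in the Sobolev space $H^{-s}$ for every $s>1/4$ and for no $s<1/4$. Isotropic filters alone give $s=1/2$, and equivariant features give $s=0$. For images of bandwidth $\lambda$ and moments of type at most $K$, we determine the condition number at polynomial precision, up to a factor $\lambda^{o(1)}$. Invariant and equivariant layers are equally well conditioned until $K$ reaches $\sqrt\lambda$. Beyond that point, only the equivariant layer improves. The proof combines a rigidity estimate for measurable fields of rotations with a weighted Fourier extension inequality.

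---

Steerable convolutional networks carry the orientation of local patterns from layer to layer [1]. Karella et al. [2] take a cheaper route. At each location they compute the moments of a patch and immediately reduce them to rotation invariants. They also construct invariant maps that are discriminative, meaning that the moments of one patch are determined up to rotation.

Discriminability concerns a single patch, whereas the layer discards a separate angle at every point. Such layers have been suspected of losing the relative pose of parts [3]. Karella et al. observe no consistent benefit from an added equivariant branch, and suggest that the spatial arrangement of the invariants compensates. In exact arithmetic nothing need be lost, because the type-0 moments over all radii already determine the image. We ask the quantitative question: **by how much can two images differ when all their patches nearly agree up to rotation?**

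This paper makes three contributions. First, we identify the **sharp stability exponent** of the complete invariant layer, which is $1/4$. Second, we find the **number of types at which equivariance starts to help**, which is the square root of the bandwidth. Third, we prove a **local rigidity estimate** that assumes no regularity of the unknown angles and drives both results.

## 1 Background: Invariant and Equivariant Feature Distances

We first define distances that do not depend on a choice of invariant basis. We then record what linear theory gives.

### 1.1 Moments and Orbit Fields

Images are real functions $f,g\in L^2(\mathbb R^2)$, and $h=f-g$ throughout. Unmarked norms are $L^2$ norms, $\|\cdot\|_S$ is the norm of $L^2(S)$, and $\hat f(\xi)=\int f(y)e^{-iy\cdot\xi}dy$. We write $B_r=B(0,r)$, and $k_\lambda=\lambda^2k(\lambda\,\cdot)$ for a rescaled kernel. Constants in $\lesssim$ and $\asymp$ may depend on fixed exponents, but never on the images or the scales.

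Let $\rho_{x,\theta}$ be the rotation by $\theta$ about $x$. In polar coordinates $(t,\omega)$ about $x$, the moments of type $k$ are the inner products with functions $R(t)e^{ik\omega}$. Let $\Pi_{x,K}$ be the orthogonal projection onto the types $|k|\le K$, with all radial functions $R$ allowed, and let $\Pi_{x,\infty}$ be the identity. The **invariant distance** is

$$
D_{K,r}(f,g)^2=\int_{\mathbb R^2}\min_\theta\big\|\Pi_{x,K}(f-g\circ\rho_{x,\theta})\big\|_{B(x,r)}^2\,dx .
$$

The quantity being minimized is continuous in $(x,\theta)$, so a minimizing angle $\theta(x)$ can be chosen measurably. The **equivariant distance** $E_{K,r}$ is given by the same formula with $\theta=0$. We take the kernel radius as the unit of length and abbreviate $D_K=D_{K,1}$, $E_K=E_{K,1}$ and $D=D_\infty$. Then

$$
E_0=D_0\le D_K\le E_K\le E_\infty=\sqrt\pi\,\|h\|.
$$

If a layer applies an $L$-Lipschitz rotation-invariant descriptor to the moments of each patch, its outputs on $f$ and $g$ differ by at most $LD_K(f,g)$ in $L^2$. The descriptor that returns the orbit itself attains this bound with $L=1$. Thus $D_K$ describes the best possible invariant layer.

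### 1.2 The Linear Baseline

Let $J_k$ be the Bessel function of order $k$. By the Jacobi–Anger expansion and Plancherel's theorem, type $k$ contributes to $E_{K,r}^2$ the amount

$$
\frac1{2\pi}\int|\hat h(\xi)|^2\int_0^rJ_k(t|\xi|)^2\,t\,dt\,d\xi. \tag{1}
$$

Since $\int_0^1J_0(tz)^2t\,dt=\frac12(J_0(z)^2+J_1(z)^2)\asymp(1+z)^{-1}$, we obtain

$$
\|h\|_{H^{-1/2}}\asymp D_0(f,g)\le D_K(f,g). \tag{2}
$$

Isotropic filters therefore lose half a derivative. Any improvement must come from the nonzero types, on which the unknown angles act.

## 2 Sharp Stability of Invariant Moment Layers

### 2.1 All Types: A Quarter of a Derivative

**Theorem 1.** *For every $s>1/4$ there is $C_s$ such that*

$$
\|f-g\|_{H^{-s}}\le C_s\,D(f,g)\qquad\text{for all real }f,g\in L^2(\mathbb R^2).
$$

*No such inequality holds for $s<1/4$.*

The obstruction is a Gabor patch of frequency $\lambda$ and width $\lambda^{-1/2}$. Seen from a point at distance $d$ from its axis, a shift of its phase by $\vartheta$ looks like a rotation by $\vartheta/(\lambda d)$. The shift is clearly visible only from a strip of area about $\lambda^{-1/2}$. Consequently, every nonexpansive network that starts with a locally invariant layer contracts this change by a factor $O(\lambda^{-1/4})$, whatever its width, depth or invariant basis. Appendix A gives the computation. The positive half of Theorem 1, proved in Appendix D, shows that no other pair of images is worse by a power of $\lambda$.

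### 2.2 Finitely Many Types: When Equivariance Helps

Fix a precision exponent $N\ge1$. For $\lambda\ge2$, consider pairs $f\ne g$ whose Fourier transforms are supported in $|\xi|\le\lambda$ and which satisfy

$$
\|f-g\|\ge\lambda^{-N}(\|f\|+\|g\|). \tag{3}
$$

Let $\kappa_{\rm inv}$ and $\kappa_{\rm eq}$ be the suprema of $\|h\|/D_K(f,g)$ and $\|h\|/E_K(f,g)$ over these pairs. They are the condition numbers of the two layers.

**Theorem 2.** *Let $K\ge0$ be an integer and put $q=\sqrt{\lambda/(K+1)}$. For every $\varepsilon>0$,*

$$
c\max(q,\lambda^{1/4})\le\kappa_{\rm inv}\le C_{\varepsilon,N}\,\lambda^{\varepsilon}\max(q,\lambda^{1/4}),
\qquad\text{whereas}\qquad
\kappa_{\rm eq}\asymp\max(q,1).
$$

The statement about $\kappa_{\rm eq}$ is linear and is included for comparison. Up to factors $\lambda^{o(1)}$ there are three regimes.

| Maximum type | Equivariant layer | Best invariant layer |
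|---|---|---|
| $K\le\sqrt\lambda$ | $\sqrt{\lambda/(K+1)}$ | $\sqrt{\lambda/(K+1)}$ |
| $\sqrt\lambda\le K\le\lambda$ | $\sqrt{\lambda/K}$ | $\lambda^{1/4}$ |
| $K\ge\lambda$ | $1$ | $\lambda^{1/4}$ |

### 2.3 Local Rigidity: Differences Hide Only on Thin Sets

Both upper bounds rest on the following estimate, proved in Appendix B. Let $Q=[-\frac12,\frac12]^2$.

**Proposition 3.** *There is a real radial $\Psi\in C_c^\infty(\mathbb R^2)$, with $|\hat\Psi|\ge\frac12$ on $1\le|\xi|\le2$, that has the following property. For each $\alpha\in(0,1]$ there are $\gamma\in(0,1)$ and $C$ such that, for all $\lambda\ge1$, all images $f,g$ and all measurable $\theta:Q\to\mathbb R$, some measurable $W\subset Q$ satisfies*

$$
|W|\le C\lambda^{-\gamma},\qquad\|\Psi_\lambda*h\|_{Q\setminus W}\le C\lambda^\alpha\eta,
\qquad\text{where}\quad\eta^2=\int_Q\|f-g\circ\rho_{x,\theta(x)}\|_{B(x,5)}^2\,dx .
$$

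To use it, we split the images into frequency annuli of unit width. A wave with spectrum in one such annulus cannot concentrate in a small disc, so we may shrink the patches to radius $\lambda^{-1/2}$ at the cost of a factor $\lambda^{1/4}$. Proposition 3 then controls $h$ outside a set that is thin in every square of that size. Finally, an inequality of Carbery, Iliopoulou and Wang [4] shows that such a wave cannot concentrate on such a set.

## 3 Conclusion and Limitations

Forgetting the orientation of every patch costs a quarter of a derivative, and this cost appears only once the maximum type exceeds the square root of the bandwidth. This is consistent with the observation in [2] that an equivariant branch brings no gain at low types. However, our results concern the worst-case conditioning of one layer in the continuum and do not predict trained accuracy.

The positive results use all radial functions and the orbit metric. A particular invariant basis adds its own distortion. The basis implemented in [2] also forgets reflections, a case that our positive results do not cover. The negative results hold for every Lipschitz rotation-invariant descriptor. We leave open the endpoint $s=1/4$, the need for condition (3) in Theorem 2, and the exponents for $\mathrm O(2)$ and $\mathrm{SO}(3)$.

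## 4 Related Work

**Locally Invariant Layers.** Complete systems of rotation moment invariants go back to Flusser [5]. Dense invariant layers have been built from the bispectrum [6] and from moment invariants [2], and the latter work prompted our question. Joshi et al. [7] compare invariant and equivariant layers qualitatively on geometric graphs. We know of no earlier stability bound for the dense layer beyond the elementary estimate (2).

**Stability of Invariant Maps.** Bilipschitz invariant theory [8] compares a descriptor with the orbit metric of a single signal. We compare a whole field of orbits with the image beneath it. The closest analogue is phase retrieval from local measurements [9, 10]. There the unknown group element multiplies the values of a patch, whereas here it moves the points.

**Geometric and Harmonic Analysis.** Proposition 3 is in the spirit of geometric rigidity [11], although we do not use that theory. The energy bound in Lemma 4 is Kaufman's projection argument [12], applied to the evaluation maps of rigid motions. These maps underlie the Elekes–Sharir framework [13] and recent packing theorems [14, 15]. Combining good and bad cells with a Remez inequality follows Kovrijkine [16]. The one deep input is [4], which rests on refined decoupling [17].

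## Appendix A: The Gabor Obstruction

Fix a nonzero Schwartz function $w$ with $\hat w$ supported in $B_1$. For $\lambda\ge4$ and $0<\vartheta\le\pi$, put

$$
G(y)=e^{i\lambda y_2}w(\sqrt\lambda\,y),\qquad g=\operatorname{Re}G,\qquad f=\operatorname{Re}(e^{-i\vartheta}G).
$$

The spectra of $G$ and $\bar G$ are disjoint and lie in $\lambda/2\le|\xi|\le3\lambda/2$. Hence $\|h\|\asymp\vartheta\|G\|$ and $\|h\|_{H^{-s}}\asymp\lambda^{-s}\|h\|$.

Rotations about $x$ are generated by $L_x=(y_1-x_1)\partial_2-(y_2-x_2)\partial_1$. For $|x|\le2$, the function

$$
(L_x+i\lambda x_1)G=i\lambda y_1G+e^{i\lambda y_2}L_x[w(\sqrt\lambda\,\cdot)]
$$

has norm $O(\sqrt\lambda\,\|G\|)$. Differentiating $e^{i\lambda x_1\theta}G\circ\rho_{x,\theta}$ in $\theta$ therefore gives

$$
\|G\circ\rho_{x,\theta}-e^{-i\lambda x_1\theta}G\|\lesssim|\theta|\sqrt\lambda\,\|G\|.
$$

Choose $\theta(x)=\vartheta/(\lambda x_1)$ if $|x|\le2$ and $|x_1|\ge\lambda^{-1/2}$, and $\theta(x)=0$ otherwise. Then

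$$
D(f,g)^2\lesssim\vartheta^2\|G\|^2\int_{B_2}\min\Big(1,\frac1{\lambda x_1^2}\Big)dx+\vartheta^2\int_{|y|>1}|G|^2\lesssim\lambda^{-1/2}\|h\|^2. \tag{4}
$$

Letting $\lambda\to\infty$ proves the negative half of Theorem 1. The choice $\vartheta=\pi$ gives $f=-g$, while small $\vartheta$ shows that the obstruction persists for arbitrarily close images.

## Appendix B: Local Rigidity

Fix $f,g,\theta$ and $\eta$ as in Proposition 3. Identify $\mathbb R^2$ with $\mathbb C$, and put $\rho_x=\rho_{x,\theta(x)}$ and $u(x)=1-e^{i\theta(x)}$, so that

$$
\rho_xy=y+u(x)(x-y).
$$

A **$(\tau,\beta)$-set** is a set $A\subset Q$ of measure $\beta>0$ on which $0<\tau\le|u|\le2\tau$. Necessarily $\tau\le2$ and $\beta\le1$.

A **smoothed pair** is $(F,G)=(k*f,k*g)$, where $k$ is real, smooth, radial and supported in $B_1$. Radial convolution commutes with rigid motions, so

$$
\int_Q\|F-G\circ\rho_x\|_{B(x,4)}^2\,dx\le\|k\|_{L^1}^2\,\eta^2. \tag{5}
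$$

Exchanging $f$ with $g$ and $\theta$ with $-\theta$ preserves $\eta$ and $|u|$. Each estimate for $G$ therefore has a counterpart for $F$.

### B.1 Oscillation on Most Cells

We use the Remez inequality of Brudnyi and Ganzburg [18]. If $p$ is a real polynomial of degree at most $m$, $b$ is a square and $Z\subset b$ has positive measure, then

$$
\sup_b|p|\le(8|b|/|Z|)^m\sup_Z|p|. \tag{6}
$$

Given $\ell$, a **cell** is a square of the grid $\ell\mathbb Z^2$ that meets $B_3$. For a cell $b$, let $b^*$ be the concentric disc of radius $4\ell$.

**Lemma 4.** *Let $A$ be a $(\tau,\beta)$-set, $m\ge1$ an integer, $0<\ell\le\min(\tau,\frac1{10})$ and $0<t\le1$. One can discard cells of total area*

$$
\lesssim_m t^{1/m}\beta^{-2}\log\big(e+\tau/(t\ell)\big)
$$

*so that, for every family $\mathcal B$ of remaining cells, every smoothed pair and every $1\le j\le m$,*

$$
\ell^j\Big(\sum_{b\in\mathcal B}\ell^2\sup_{b^*}|\nabla^jG|^2\Big)^{1/2}\lesssim_m t^{-1}\Big(\beta^{-1/2}\|k\|_{L^1}\eta+\ell^{m+1}\max_{b\in\mathcal B}\sup_{b^*}|\nabla^{m+1}G|\Big).
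$$

*Proof.* **Energy.** Divide each cell into equal subsquares $c$ of side $r\in[t\ell/2,t\ell]$. Set

$$
\nu_y(S)=|\{x\in A:\rho_xy\in S\}|,\qquad I_b=\int\sum_{c\subset b}\nu_y(c)^2\,dy .
$$

Every cell lies in $B(x,4)$ for all $x\in Q$. Thus $\nu_y(b)>0$ forces $y\in B_5$ and $\operatorname{dist}(y,b)\le8\tau$. Since rotations preserve area, $\int\nu_y(b)\,dy=\beta\ell^2$.

If $\rho_xy$ and $\rho_{x'}y$ lie in the same subsquare, then

$$
\big|u(x)(x-x')+(u(x)-u(x'))(x'-y)\big|\le2r .
$$

Suppose that this holds for some $y\in B_5$ and that $\tau|x-x'|\ge4r$. Then $|u(x)-u(x')|\ge\tau|x-x'|/12$, so all solutions $y$ lie in a disc of radius $24r/(\tau|x-x'|)$. Consequently

$$
\sum_bI_b\lesssim\iint_{Q\times Q}\min\Big(1,\frac{r^2}{\tau^2|x-x'|^2}\Big)dx\,dx'\lesssim\frac{r^2}{\tau^2}\log(e+\tau/r).
$$

Discard $b$ if $I_b>c_0\beta^2\ell^2t^{-1/m}r^2/\tau^2$, where $c_0=c_0(m)>0$ is chosen below. The discarded area obeys the stated bound.

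**One remaining cell.** Let $P$ be the Taylor polynomial of $G$ of degree $m$ at the centre of $b$. Put

$$
M=\max_{1\le j\le m}\ell^j\sup_{b^*}|\nabla^jP|,\qquad R_b=\ell^{m+1}\sup_{b^*}|\nabla^{m+1}G|,\qquad\eta_b^2=\int_A\|F\circ\rho_x^{-1}-G\|_b^2\,dx .
$$

We claim that

$$
\ell M\lesssim t^{-1}(\beta^{-1/2}\eta_b+\ell R_b). \tag{7}
$$

Assume $M>0$. For each $y$, let $Z_y$ be the union of the subsquares of $b$ that contain a point $z$ with $|P(z)-F(y)|\le tM$. On $Z_y$ we have $|P-F(y)|\le3tM$. On the other hand, equivalence of norms on polynomials modulo constants gives $\sup_b|P-F(y)|\gtrsim M$. By (6), $Z_y$ consists of $O(t^{1/m}\ell^2/r^2)$ subsquares.

The points $y$ with $\nu_y(b)>0$ occupy area $O(\tau^2)$. Cauchy–Schwarz therefore gives

$$
\int\nu_y(Z_y)\,dy\le C_m\big(\tau^2t^{1/m}\ell^2r^{-2}I_b\big)^{1/2}\le\tfrac12\beta\ell^2,
$$

provided $c_0$ is small. Hence the pairs $(x,y)$ with $x\in A$ and $\rho_xy\in b\setminus Z_y$ have measure at least $\beta\ell^2/2$. Each such pair satisfies $|F(y)-P(\rho_xy)|>tM$. Substituting $z=\rho_xy$ and using $|G-P|\lesssim R_b$ on $b$, we find

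$$
tM\sqrt{\beta\ell^2/2}\le\Big(\int_A\|F\circ\rho_x^{-1}-P\|_b^2\,dx\Big)^{1/2}\le\eta_b+C_m\sqrt{\beta\ell^2}\,R_b .
$$

This proves (7).

**Summation.** Taylor's theorem gives $\ell^j\sup_{b^*}|\nabla^jG|\lesssim M+R_b$. There are $O(\ell^{-2})$ cells, and $\sum_b\eta_b^2\le\|k\|_{L^1}^2\eta^2$ by (5). Squaring (7) and summing over $\mathcal B$ finishes the proof. ∎

### B.2 A Crude Bound Without Exceptional Set

The Taylor remainder in Lemma 4 must be bounded by $\eta$, even when $g$ is much larger than $\eta$. The next lemma does this with a polynomial loss.

Fix a smooth radial probability density $\varphi$ supported in $B_{1/100}$, and define

$$
\Phi^{(n)}=\varphi_{n^2}*\varphi_{(n+1)^2}*\cdots,\qquad\Phi=\Phi^{(1)}.
$$

The support radii are summable, so each $\Phi^{(n)}$ is a smooth radial probability density supported in $B_{1/50}$.

**Lemma 5.** *If a $(\tau,\beta)$-set exists, then $\tau\|\nabla(\Phi_\lambda*g)\|_{B_2}\lesssim(\lambda/\beta)^{13}\eta$ for all $\lambda\ge1$.*

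*Proof.* Put $G_n=\Phi^{(n)}_\lambda*g$ and $X_n=\tau\|\nabla G_n\|_{B_{3-1/n}}$. Fix $n$ and set $\Lambda=\lambda n^2$ and $\sigma=c_1(\beta/\Lambda)^8$, where $c_1$ is a small absolute constant. Apply Lemma 4 with $m=1$, $\ell=\sigma\tau$ and $t=\sigma^{1/2}$. The discarded area is $O(\sigma^{1/4}\beta^{-2})$.

If a cell $b$ meets $B_{3-1/n}$, the $1/(100\Lambda)$-neighbourhood of $b^*$ lies in $B_{3-1/(n+1)}$. Since $G_n=\varphi_\Lambda*G_{n+1}$, Cauchy–Schwarz gives

$$
\tau\sup_{b^*}|\nabla^jG_n|\lesssim\Lambda^jX_{n+1}\qquad(j=1,2).
$$

Use the case $j=1$ on the discarded cells. On the other cells use Lemma 4, bounding its remainder by the case $j=2$. This yields

$$
X_n\le C\sigma^{-3/2}\beta^{-1/2}\eta+C\big(\sigma^{1/2}\Lambda^2+\sigma^{1/8}\beta^{-1}\Lambda\big)X_{n+1}\le C'(\lambda n^2/\beta)^{13}\eta+\tfrac12X_{n+1}.
$$

Moreover $X_n\lesssim\lambda n^2\|g\|$, so $2^{-n}X_n\to0$. Iterating gives $X_1\lesssim(\lambda/\beta)^{13}\eta\sum_n2^{-n}n^{26}$. ∎

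### B.3 Proof of Proposition 3

Take $\Psi=\Delta(\varphi*\Phi)$. The probability density $\varphi*\Phi$ is radial and supported in $B_{3/100}$, so $|\hat\Psi|\ge\frac12$ on $1\le|\xi|\le2$.

It suffices to prove the estimate with $\lambda^{4\alpha}$ in place of $\lambda^\alpha$. Put $m=\lceil15/\alpha\rceil$ and $\gamma=\alpha/(4m)$. We may assume that $\lambda$ is large in terms of $\alpha$, since otherwise $W=Q$ works.

Let $(F,G)$ be the smoothed pair with kernel $(\varphi*\Phi)_\lambda$. Let $(\tilde F,\tilde G)=\lambda^{-2}(\Delta F,\Delta G)$, which is the smoothed pair with kernel $\Psi_\lambda$. We must bound $\tilde F-\tilde G$.

Let $\tau_0$ be a median of $|u|$ on $Q$. By (5), there is $x_0\in Q$ with

$$
|u(x_0)|\le\tau_0,\qquad\|\tilde F-\tilde G\circ\rho_{x_0}\|_Q\lesssim\eta. \tag{8}
$$

If $\tau_0=0$, we are done. Otherwise, since $\sum_{n\ge0}\frac1{4(n+1)^2}<\frac12$, there is $n\ge0$ such that

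$$
A=\{x\in Q:\ 2^n\tau_0\le|u(x)|<2^{n+1}\tau_0\}\quad\text{has measure}\quad\beta\ge\frac1{4(n+1)^2}.
$$

This is a $(\tau,\beta)$-set with $\tau=2^n\tau_0$. Lemma 5 and Cauchy–Schwarz give, for $V\in\{F,G,\tilde F,\tilde G\}$ and $j\ge1$,

$$
\tau\sup_{B_{3/2}}|\nabla^jV|\lesssim_j\lambda^j(\lambda/\beta)^{13}\eta. \tag{9}
$$

**Case 1: $\beta\le\lambda^{-\gamma}$.** Here $n+1\ge\frac12\beta^{-1/2}$, so $2^{-n}\lesssim\beta^{13+14/\gamma}\le\beta^{13}\lambda^{-14}$. The rotation $\rho_{x_0}$ moves points of $Q$ by at most $\sqrt2\,\tau_0\le2^{2-n}$, and in particular keeps them in $B_{3/2}$. By (9),

$$
\|\tilde G\circ\rho_{x_0}-\tilde G\|_Q\lesssim2^{-n}\lambda^{14}\beta^{-13}\eta\lesssim\eta.
$$

Together with (8), this proves the estimate with $W=\emptyset$.

**Case 2: $\beta>\lambda^{-\gamma}$.** Apply Lemma 4 with $\ell=\min(\tau,\lambda^{-1-\alpha})$ and $t=\lambda^{-\alpha}$, and apply it again with $f$ and $g$ exchanged. Let $W$ be the part of $Q$ covered by cells discarded in either application. Then

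$$
|W|\lesssim\lambda^{-4\gamma}\lambda^{2\gamma}\log\lambda\lesssim\lambda^{-\gamma}.
$$

Let $\mathcal B$ be the family of remaining cells that meet $Q$. Their discs $b^*$ lie in $B_{3/2}$. For each of the four functions $V$, (9) gives

$$
\ell^{m+1}\sup_{B_{3/2}}|\nabla^{m+1}V|\lesssim(\ell\lambda)^m\lambda^{14+13\gamma}\eta\le\eta .
$$

Lemma 4 therefore yields

$$
\ell^j\Big(\sum_{b\in\mathcal B}\ell^2\sup_{b^*}|\nabla^jV|^2\Big)^{1/2}\lesssim\lambda^{2\alpha}\eta\qquad(j=1,2). \tag{10}
$$

If $\ell=\lambda^{-1-\alpha}$, use (10) with $j=2$ and $V=F,G$. This gives $\|\tilde F\|_{Q\setminus W}+\|\tilde G\|_{Q\setminus W}\lesssim\lambda^{4\alpha}\eta$.

If $\ell=\tau$, use (5) to choose $x\in A$ with $\|\tilde F-\tilde G\circ\rho_x\|_Q\lesssim\beta^{-1/2}\eta\le\lambda^\alpha\eta$. For $y\in Q\cap b$ we have $|\rho_xy-y|\le3\ell$, so the segment from $y$ to $\rho_xy$ lies in $b^*$. Now (10) with $j=1$ and $V=\tilde G$ gives $\|\tilde G\circ\rho_x-\tilde G\|_{Q\setminus W}\lesssim\lambda^{2\alpha}\eta$. The triangle inequality completes the proof. ∎

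## Appendix C: Thin Frequency Annuli

### C.1 Non-Concentration

For $a\in L^2(S^1)$, put $\mathcal Ta(z)=\int_{S^1}e^{iz\cdot\omega}a(\omega)\,d\omega$. We use two published inequalities. In both, $B$ is a disc of radius $R$, whose centre is arbitrary because $a$ can be modulated.

The Agmon–Hörmander inequality [19] states that

$$
\|\mathcal Ta\|_B^2\lesssim R\,\|a\|^2\qquad(R>0). \tag{11}
$$

The theorem of Carbery, Iliopoulou and Wang [4, Theorem 1.2], in the plane and with the indicator of a measurable set $S$ as weight, states that for every $\varepsilon>0$

$$
\|\mathcal Ta\|_{B\cap S}^2\lesssim_\varepsilon R^\varepsilon\sup_T|S\cap T|^{2/3}\,\|a\|^2\qquad(R\ge1), \tag{12}
$$

where $T$ ranges over all $R^{1/2}\times R$ rectangles.

For integers $n\ge0$, let $P_n$ be the Fourier projection onto $n\le|\xi|<n+1$.

**Lemma 6.** *Let $U=P_nU$.*

*(a) For all $x$ and $r>0$, we have $\|U\|_{B(x,r)}\lesssim r^{1/2}\|U\|$.*

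*(b) Let $n\ge2$ and $\varrho\le2n^{-1/2}$. If $W$ occupies at most a fraction $\delta$ of every square of the grid $\varrho\mathbb Z^2$, then $\|U\|_W\lesssim_\varepsilon n^\varepsilon\delta^{1/3}\|U\|$.*

*Proof.* Put $a_t(\omega)=\hat U(t\omega)$, so that $\|U\|^2\asymp\int t\|a_t\|^2dt$. Fourier inversion in polar coordinates, Cauchy–Schwarz in $t$ and the substitution $z=ty$ give, for any measurable $S$,

$$
\|U\|_S^2\lesssim\int\|\mathcal Ta_t\|_{tS}^2\,dt .
$$

Part (a) now follows from (11).

For (b), the squares of the dilated grid have side $t\varrho\lesssim t^{1/2}$. Hence $|tW\cap T|\lesssim\delta t^{3/2}$ for each $t^{1/2}\times t$ rectangle $T$. By (12), for every point $p$,

$$
\|U\|_{W\cap B(p,1)}^2\lesssim n^\varepsilon\delta^{2/3}\|U\|^2.
$$

The same argument applies to functions with spectrum in $n-1\le|\xi|\le n+2$. Choose a Schwartz function $\zeta$ with $|\zeta|\ge1$ on $B_1$ and $\hat\zeta$ supported in $B_1$. Apply the last estimate to $\zeta(\cdot-p)U$ and sum over $p\in\mathbb Z^2$. ∎

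### C.2 Shrinking the Patches

Fix an even Schwartz function $\chi\ge0$ on $\mathbb R$, with $\chi\ge1$ on $[-1,1]$ and $\hat\chi$ supported in $(-\frac12,\frac12)$. For integers $\mu\ge0$, define a real radial kernel $\psi^\mu$ by

$$
\widehat{\psi^\mu}(\xi)=\chi(|\xi|-\mu)+\chi(|\xi|+\mu).
$$

This multiplier is a superposition of the functions $\cos(t|\xi|)$ with $|t|<\frac12$. By finite propagation speed for the wave equation, $\psi^\mu$ is supported in $B_{1/2}$. Write $f^\mu=\psi^\mu*f$, and note that $\sum_\mu\|f^\mu\|^2\lesssim\|f\|^2$.

**Lemma 7.** *For $0<r\le\frac12$ and $0\le K\le\infty$,*

$$
\sum_\mu D_{K,r}(f^\mu,g^\mu)^2\lesssim r\,D_K(f,g)^2 .
$$

*The same holds with $E$ in place of $D$.*

*Proof.* Fix $x$ and $\theta$, and let $e=\mathbf 1_{B(x,1)}\Pi_{x,K}(f-g\circ\rho_{x,\theta})$. Radial convolution commutes with rotations about $x$, and hence with $\Pi_{x,K}$. Therefore $\Pi_{x,K}(f^\mu-g^\mu\circ\rho_{x,\theta})=\psi^\mu*e$ on $B(x,r)$. By Lemma 6(a),

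$$
\|\psi^\mu*e\|_{B(x,r)}\lesssim r^{1/2}\sum_n(1+|n-\mu|)^{-2}\|P_ne\|.
$$

Young's inequality gives $\sum_\mu\|\psi^\mu*e\|_{B(x,r)}^2\lesssim r\|e\|^2$. Take the angle that minimizes $\|e\|$, or $\theta=0$ in the case of $E$, and integrate over $x$. ∎

### C.3 Recovering One Annulus

From now on, write $h_n=\|P_nh\|$.

**Lemma 8.** *For each $\varepsilon\in(0,\frac14]$ there is $\gamma'>0$ such that, for all integers $\mu\ge4$ and all $\mu^{\varepsilon-1}\le\varrho\le\mu^{-1/2}$,*

$$
h_\mu\lesssim\mu^\varepsilon\varrho^{-1}D_{\infty,5\varrho}(f^\mu,g^\mu)+\mu^{-\gamma'}\sum_n(1+|n-\mu|)^{-3}h_n .
$$

*Proof.* Put $H=\Psi_\mu*h^\mu$. Then $h_\mu\le2\|H\|$ and $\|P_nH\|\lesssim(1+|n-\mu|)^{-4}h_n$.

Choose measurable angles that attain $D_{\infty,5\varrho}(f^\mu,g^\mu)$. Rescale each square of the grid $\varrho\mathbb Z^2$ to $Q$. Apply Proposition 3 to the rescaled pair $(f^\mu,g^\mu)$, with $\alpha=\varepsilon$ and frequency $\mu\varrho\ge\mu^\varepsilon$. The squared norm on its left side scales by $\varrho^{-2}$, and $\eta^2$ scales by $\varrho^{-4}$. Summing over the grid gives

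$$
\|H\|_{\mathbb R^2\setminus W}\lesssim\mu^\varepsilon\varrho^{-1}D_{\infty,5\varrho}(f^\mu,g^\mu),
$$

where $W$ occupies a fraction $O(\mu^{-\varepsilon\gamma})$ of every grid square.

It remains to bound $\|H\|_W\le\sum_n\|P_nH\|_W$. Put $\gamma'=\varepsilon\gamma/6$. For $\mu/2\le n\le2\mu$, Lemma 6(b) with exponent $\gamma'$ gives $\|P_nH\|_W\lesssim\mu^{-\gamma'}\|P_nH\|$. For all other $n$ we have $|n-\mu|\ge\mu/2$, so $\|P_nH\|\lesssim\mu^{-1}(1+|n-\mu|)^{-3}h_n$. ∎

## Appendix D: Proofs of the Main Theorems

### D.1 Proof of Theorem 1

The negative half was proved in Appendix A. For the positive half, it suffices to treat $s=\frac14+2\varepsilon$ with $0<\varepsilon\le\frac14$. Put $v_\mu=(1+\mu)^{-s}h_\mu$, so that $\|v\|_{\ell^2}\asymp\|h\|_{H^{-s}}<\infty$.

Let $\lambda_0\ge64$ be a power of two. For each power of two $\lambda\ge\lambda_0$ and each $\mu\in[\lambda,2\lambda)$, apply Lemma 8 with $\varrho=(2\lambda)^{-1/2}$ and multiply by $(1+\mu)^{-s}$. By Lemma 7, the squares of the first terms, summed over this block, are at most a constant times

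$$
\lambda^{-2s+2\varepsilon}\varrho^{-1}D(f,g)^2\asymp\lambda^{-2\varepsilon}D(f,g)^2 .
$$

These bounds are summable over the blocks. For the second terms, use $(1+\mu)^{-s}\le(1+n)^{-s}(1+|n-\mu|)$ and Young's inequality. For $\mu<\lambda_0$, use (2). Altogether,

$$
\|v\|_{\ell^2}\le C\lambda_0^{1/2}D(f,g)+C\lambda_0^{-\gamma'}\|v\|_{\ell^2},
$$

where $C$ depends only on $\varepsilon$. Choosing $\lambda_0$ with $C\lambda_0^{-\gamma'}\le\frac12$ completes the proof. ∎

### D.2 Proof of Theorem 2

**Lower bounds.** We always have $\kappa_{\rm inv}\ge\kappa_{\rm eq}\ge\pi^{-1/2}$. Applying (11) to a circular harmonic gives $\int_0^1J_k(tz)^2t\,dt\lesssim1/z$, uniformly in $k$. Take $g=0$ and $f$ with spectrum in $\lambda/2\le|\xi|\le\lambda$. Then (1) shows that $\kappa_{\rm eq}\gtrsim q$.

For $\lambda\ge8$, the pair of Appendix A with frequency $\lambda/2$ and $\vartheta=\pi$ satisfies (3). Hence (4) gives $\kappa_{\rm inv}\gtrsim\lambda^{1/4}$.

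**High types on small patches.** If $|k|\ge3z\ge0$, then $|J_k(z)|\le(z/2)^{|k|}/|k|!\le2^{-|k|}$. Suppose that $U$ has spectrum in $|\xi|\le\lambda$ and that $3r\lambda\le K+1$. Summing (1) over $|k|>K$ gives

$$
\int\|(1-\Pi_{x,K})U\|_{B(x,r)}^2\,dx\le\tfrac23\,4^{-K}\pi r^2\|U\|^2. \tag{13}
$$

**The equivariant upper bound.** Take $r=\min(\frac12,\frac{K+1}{3\lambda})$. By (13),

$$
E_{K,r}(f^\mu,g^\mu)^2\ge\tfrac\pi3r^2\|h^\mu\|^2\ge r^2h_\mu^2.
$$

Lemma 7 then gives $r\|h\|^2\lesssim E_K(f,g)^2$, that is, $\kappa_{\rm eq}\lesssim\max(q,1)$.

**The invariant upper bound.** We may assume that $\varepsilon\le\frac14$. By (2), we may also assume that $\lambda$ is large in terms of $\varepsilon$ and $N$. Put

$$
\varrho=\tfrac1{15}\min\big(\lambda^{-1/2},(K+1)/\lambda\big),\qquad\mu_0=\lambda^\varepsilon/\varrho .
$$

Then $\varrho^{-1/2}\asymp\max(q,\lambda^{1/4})$ and $\mu_0\ge15\sqrt\lambda$. By (2),

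$$
\sum_{\mu\le\mu_0}h_\mu^2\lesssim\mu_0D_K(f,g)^2.
$$

If $\mu_0\ge\lambda$, this finishes the proof. Otherwise $K+1\ge\lambda^\varepsilon$, and Lemma 8 applies with this $\varrho$ to every $\mu\in(\mu_0,\lambda]$. Rotations about $x$ preserve the norm of each type, so (13) with $r=5\varrho$ gives

$$
D_{\infty,5\varrho}(f^\mu,g^\mu)\le D_{K,5\varrho}(f^\mu,g^\mu)+C\varrho\,2^{-K}(\|f^\mu\|+\|g^\mu\|).
$$

Insert this into Lemma 8 and sum the squares over $\mu$. Lemma 7 and Young's inequality yield

$$
\|h\|\lesssim\lambda^\varepsilon\varrho^{-1/2}D_K(f,g)+\lambda^\varepsilon2^{-K}(\|f\|+\|g\|)+\lambda^{-\gamma'/2}\|h\|.
$$

By (3), the middle term is at most $\lambda^{N+\varepsilon}2^{1-\lambda^\varepsilon}\|h\|$. For large $\lambda$, the last two terms are therefore absorbed into the left side. This leaves $\|h\|\lesssim\lambda^\varepsilon\max(q,\lambda^{1/4})\,D_K(f,g)$. ∎
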